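# Solving the relaxation of facility location with submodular penalties with Õ(n/ε^{9/5}) function evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give faster approximation schemes for the Lovász extension relaxation of facility location with $m$ facilities, $n$ clients, nonnegative costs and a monotone submodular penalty. Given only an evaluation oracle for the penalty, a randomized algorithm finds a $(1+\varepsilon)$-approximate fractional solution with probability at least $1/2$. In expectation it uses $\tilde O(n/\varepsilon^{9/5})$ evaluations and $\tilde O(mn/\varepsilon+n^2/\varepsilon^{9/5})$ other operations on real numbers. The scheme of Chudak and Nagano uses $\tilde O(mn^2/\varepsilon^2)$ evaluations. Given Euclidean projections onto the base polytope, a deterministic algorithm needs $\tilde O(1/\varepsilon)$ projections in place of their $\tilde O(\sqrt{mn}/\varepsilon)$.

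## 1 Introduction

This paper has two aims. The first is to reduce the convex relaxation of facility location with submodular penalties (FLwP) to $\tilde O(1/\varepsilon)$ proximal steps on the penalty. The second is to compute such a step with fewer function evaluations than the stochastic subgradient bound.

FLwP was introduced by Hayrapetyan, Swamy and Tardos [13], who solved its relaxation by the ellipsoid method. Chudak and Nagano [6] wrote the relaxation in terms of the Lovász extension and gave two approximation schemes (their Theorem 3.8), with running times

$$\tilde O\big(mn^2(m+\gamma)/\varepsilon^2\big)\qquad\text{and}\qquad \tilde O\big(\sqrt{mn}\,(mn+\mathsf{QMB})/\varepsilon+n\gamma\big).$$

Here $\gamma$ is the time to evaluate the penalty, and $\mathsf{QMB}$ is the time for a Euclidean projection onto its base polytope.

Much has since been learned about related problems. Without penalties, Young [21] solves the relaxation in $O(mn\log n/\varepsilon^2)$ time, and the logarithm can be removed for metric costs [12]. Explicit packing and covering programs can be solved with nearly linear work at rate $1/\varepsilon$, both sequentially [1] and in parallel [7]. These algorithms do not handle a penalty given by an oracle. For oracles, Axelrod, Liu and Sidford [2], improving on [4], minimize a submodular function with values in $[-1,1]$ to additive error $\varepsilon$ with $\tilde O(n/\varepsilon^2)$ evaluations. Cutting plane methods [18] depend only logarithmically on $\varepsilon$ and remain preferable for very small $\varepsilon$, but their evaluation bounds are at least quadratic in $n$.

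For nonnegative costs and any monotone submodular penalty, we replace the two bounds of [6] by

$$\tilde O\big(mn/\varepsilon+n(n+\gamma)/\varepsilon^{9/5}\big)\qquad\text{and}\qquad \tilde O\big((mn+\mathsf{QMB})/\varepsilon+n\gamma\big)$$

(Theorem 3.11). The first algorithm, unlike those of [6], is randomized, and its bound holds in expectation. It makes $\tilde O(n/\varepsilon^{9/5})$ evaluations and spends $\tilde O(n)$ time preparing each. We know of no earlier evaluation bound for general penalties that is nearly linear in $n$ and has an exponent of $1/\varepsilon$ below 2, even for one facility. The second algorithm is deterministic.

The main new ingredient is an estimator for the gradient of a smoothed Lovász extension. We start from an exact extreme base and move its mass along the edges of the Hessian, which is a graph Laplacian. The sampling error is then a flow, and curvature absorbs most of it. The Hessian changes as the iterate moves, but an entrywise bound on this change suffices.

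The surrounding tools are known: randomized smoothing [8], sampling from greedy bases by binary search [2, 4], variance reduction around an estimated gradient [9, 14], leave-one-out stability [3, 16], and accelerated proximal steps [11, 17]. Our outer iteration resembles the Bregman method of multipliers [20]. Its price-weighted regularizer follows an idea of Sherman [19].

We also draw consequences for the other two problems treated in [6], submodular function minimization and set covering with submodular costs.

## 2 Preliminaries

We count arithmetic on reals, rounding, $\exp$, $\ln$ and drawing a uniform real as unit operations. The notation $\tilde O$ hides powers of the logarithms of the size and accuracy parameters. Functions, products and quotients of vectors are taken coordinatewise. For a positive vector $d$, let $\|x\|_d^2=\sum_v d_vx_v^2$.

### 2.1 The Lovász extension and greedy bases.

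The following facts are standard [10]. Let $|V|=n$, and let $h:2^V\to\mathbb R$ be monotone and submodular with $h(\varnothing)=0$. Write $h(v|X)=h(X\cup\{v\})-h(X)$ and $b(X)=\sum_{v\in X}b_v$. The base polytope $\mathbf B(h)\subseteq\mathbb R^V_+$ is defined by $b(X)\le h(X)$ for all $X$ and $b(V)=h(V)$.

For $x\in\mathbb R^V$ the Lovász extension is $\hat h(x)=\max_{b\in\mathbf B(h)}\langle b,x\rangle$. Sort $V$ by decreasing $x_v$, breaking ties in a fixed way. The maximum is attained by the greedy base $\beta(x)$, where $\beta_v(x)$ is the marginal value of $v$ given its predecessors.

For $b\in\mathbf B(h)$ and the level sets $X_\theta=\{v:x_v>\theta\}$,

$$\psi_b(x):=\hat h(x)-\langle b,x\rangle=\int_{\mathbb R}\big(h(X_\theta)-b(X_\theta)\big)\,d\theta. \tag{1}$$

Thus $\psi_b$ is nonnegative and sublinear. It vanishes exactly when every level set is $b$-tight, that is, $b(X_\theta)=h(X_\theta)$. If $\varphi$ is nondecreasing and $c$-Lipschitz on an interval containing the entries of $x$, then (1) gives

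$$\psi_b(\varphi(x))\le c\,\psi_b(x). \tag{2}$$

### 2.2 Inexact proximal steps.

Given a convex function $f$ on $\mathbb R^V$, *weights* $d>0$ and a *centre* $p$, let $\phi(u)=f(u)+\frac12\|u-p\|_d^2$, with minimizer $u^*$. A random pair $(u,u')$ is an *$\eta$-pair* if

$$\mathbb E\big[\phi(u)+\tfrac12\|y-u'\|_d^2\big]\le\phi(y)+\eta\qquad\text{for every fixed }y\in\mathbb R^V. \tag{3}$$

We call $\eta$ its error. In particular $\mathbb E\phi(u)\le\phi(u^*)+\eta$.

If $b$ is random and $\mathbb Eb\in\partial f(p)$, expanding the square shows that $(p,\,p-b/d)$ has error $\frac12\mathbb E\|b\|^2_{1/d}$. We call it a *starting pair*. The next lemma is the usual acceleration step (compare [11, 17]).

**Lemma 2.1** *Let $0<\theta\le1$. Suppose a procedure returns an $\eta$-pair for $f$ with weights $d/\theta^2$ and any given centre. One call turns an $\eta_0$-pair for $\phi$ into a $((1-\theta)\eta_0+\eta)$-pair for $\phi$.*

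**Proof:** Given $(u,u')$, put

$$\Psi(y)=f((1-\theta)u+\theta y)+\tfrac\theta2\|y-p\|_d^2+\tfrac{1-\theta}2\|y-u'\|_d^2 .$$

In the variable $(1-\theta)u+\theta y$ this is, up to a constant, a proximal problem with weights $d/\theta^2$. So the procedure yields $(w,w')$ with $\mathbb E[\Psi(w)+\frac12\|y-w'\|_d^2]\le\Psi(y)+\eta$. For $u^+=(1-\theta)u+\theta w$, convexity gives

$$\phi(u^+)\le\Psi(w)+\tfrac{1-\theta}2\|u-p\|_d^2,$$

$$\Psi(y)+\tfrac{1-\theta}2\|u-p\|_d^2\le\theta\phi(y)+(1-\theta)\big(\phi(u)+\tfrac12\|y-u'\|_d^2\big).$$

Taking expectations shows that $(u^+,w')$ is the required pair. □

## 3 Uncapacitated facility location with submodular penalties

There are $m$ facilities and a set $V$ of $n$ clients. Opening facility $i$ costs $f_i\ge0$, and serving $v$ from $i$ costs $c_{iv}\ge0$. Leaving a set $X$ unserved costs $h(X)$, with $h$ as in Section 2.1. No metric assumption is made.

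### 3.1 A convex relaxation.

Put $h_0=h$. For $1\le i\le m$ let $h_i(\varnothing)=0$, and let $h_i(X)=f_i+\sum_{v\in X}c_{iv}$ for nonempty $X$. Then $\hat h_i(x)=f_i\max_vx_v+\sum_vc_{iv}x_v$, and the relaxation of [6] is

$$\mathsf{OPT}=\min\Big\{\mathrm{cost}(w):=\sum_i\hat h_i(w_i)\ :\ \sum_{i\in A_v}w_{iv}\ge1\ \ (v\in V),\ \ w\ge0\Big\}, \tag{4}$$

with $A_v=\{0,\dots,m\}$. By monotonicity, any solution can be made to satisfy the covering constraints with equality at no extra cost.

With Section 4 in mind, in Sections 3.1–3.3 we allow each $h_i$ to be any monotone submodular function on a set $S_i\subseteq V$ with $h_i(\varnothing)=0$. In that case $A_v=\{i:v\in S_i\}$, which we assume is nonempty.

Let $\mathsf{LB}=\max_v\min_{i\in A_v}h_i(\{v\})$. Since $\hat h_i(w_i)\ge w_{iv}h_i(\{v\})$, we have $\mathsf{LB}\le\mathsf{OPT}$. Giving each client its cheapest singleton shows that $\mathsf{OPT}\le n\mathsf{LB}$. We may assume $\mathsf{LB}>0$.

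We use the truncation device of [6] in the following form. Note that $\min\{h_i,R\}$ is again monotone and submodular.

**Lemma 3.1** *Replace some of the $h_i$ by $\min\{h_i,R\}$. From a feasible solution of truncated cost $\Omega<R$, one greedy computation per truncated function gives a feasible solution of original cost at most $\Omega$.*

**Proof:** For each truncated $i$, let $\theta_i\ge0$ be least with $h_i(\{v:w_{iv}>\theta_i\})\le R$, and replace $w_i$ by $(w_i-\theta_i)_+$. With $\theta=\sum_i\theta_i$, the result has original cost $\Omega-R\theta$, so $\theta<1$. Every client keeps coverage at least $1-\theta$. Dividing by $1-\theta$ gives a feasible solution of cost $(\Omega-R\theta)/(1-\theta)\le\Omega$. □

### 3.2 Solving the relaxation.

The algorithm alternates between the clients and the functions $h_i$. Let $\mathrm{kl}(w,z)=w\ln(w/z)-w+z$, and let $\mathrm{KL}$ be its sum over coordinates. Recall that $\mathrm{KL}(w,z)\ge\|\sqrt w-\sqrt z\|_2^2$.

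Function $h_i$ receives vectors $a\in(0,e]^{S_i}$ and $\tau>0$. A *reply with error $\eta$* is a possibly random pair $(w,b)$ with $0\le w\le a$ such that, for $z=ae^{-b/\tau}$,

$$\mathbb E\Big[\hat h_i(w)+\langle b,y-w\rangle+2\sum_v\tau_v\,\mathrm{kl}(w_v,z_v)\Big]\le\hat h_i(y)+\eta\qquad\text{for all }y\in[0,1]^{S_i}. \tag{5}$$

Fix $R\ge\mathsf{LB}$, and put $\tau_0=R/n$, $L=\max\{2,\ln\max_v|A_v|\}$ and $C=400L^2$. Let $\pi(Y,\tau)$ be the probability vector proportional to $e^{-Y/\tau}$, and let $\mathrm{Ent}$ denote entropy.

Each client $v$ keeps accumulated charges $Y\in\mathbb R^{A_v}$, a coverage deficit $\Delta$ and a temperature $\tau$. We omit the index $v$ when discussing one client. Initially $Y^0=0$, $\Delta^0=0$, and $\bar x^0$ is uniform on $A_v$. Round $t=1,2,\dots$ has three steps.

1. Each client sets $\tau^t=\tau_0\exp\big((\Delta^{t-1}+\mathrm{Ent}(\bar x^{t-1}))/C\big)$, $x^t=\pi(Y^{t-1},\tau^t)$ and $a^t=e^{1-\tau_0/\tau^t}x^t$.
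2. Each $h_i$ receives $(a^t_{iv},\tau^t_v)_{v\in S_i}$ and returns a reply $(w^t_{iv},b^t_{iv})_{v\in S_i}$.
3. Each client sets $Y^t=Y^{t-1}+b^t$, $\Delta^t=\Delta^{t-1}+1-\sum_iw^t_i$ and $\bar x^t=\pi(Y^t,\tau^t)$.

**Lemma 3.2** *For each client, and for any real vectors $b^t$ and $0\le w^t\le a^t$, we have $\tau^t\ge\tau_0/2$ for all $t$. Moreover, with $z^t=a^te^{-b^t/\tau^t}$, for every $T$,*

$$\sum_{t=1}^T\big(\langle b^t,w^t\rangle-2\tau^t\,\mathrm{KL}(w^t,z^t)\big)+\tau^{T+1}\le\min_iY^T_i+2C\tau_0 .$$

**Proof:** In one round $\Delta$ changes by less than 2. If $\Delta^{t-1}\le-L$, then $\tau^t\le\tau_0$, so $\sum_ia_i^t\le1$ and $\Delta$ does not decrease. Hence $\Delta^t\ge-L-2$ always, and $\tau^t\ge\tau_0/2$. Put $\delta_t=\ln(\tau^{t+1}/\tau^t)$ and $\delta_0=0$. Then $|\delta_t|\le(L+2)/C$, so $\tau^{t+1}\le2\tau^t$.

We need two facts about entropy. If $q\in\mathbb R_+^{A_v}$ has sum at most 1, then $\sum_iq_i\ln^2q_i\le2L^2$. Indeed, a term is at most $q_iL^2$ if $q_i\ge e^{-L}$, and at most $e^{-L}L^2$ otherwise. It follows that

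$$0\le\frac{\partial\,\mathrm{Ent}(\pi(Y,\tau))}{\partial\ln\tau}\le2L^2,\qquad|\mathrm{Ent}(x)-\mathrm{Ent}(x')|\le3L\|\sqrt x-\sqrt{x'}\|_2. \tag{6}$$

For the first bound, the derivative is the variance of $\ln\pi_i$ under $\pi$. For the second, the gradient of $\mathrm{Ent}$ with respect to $\sqrt q$ has squared norm $4\sum_iq_i(1+\ln q_i)^2\le4+8L^2\le9L^2$.

Consider the potential

$$G(Y,\Delta,\tau)=-\tau\ln\sum_ie^{-Y_i/\tau}-(\tau-\tau_0)\Delta+C\tau\big(\ln(\tau/\tau_0)-1\big).$$

Fix a round and drop its superscript. Let $s=\sum_iw_i$ and $s'=\sum_iz_i$, so that $\bar x=z/s'$. Updating $Y$ and $\Delta$ changes $G$ by $(\tau-\tau_0)s-\tau\ln s'$. On the other hand,

$$\langle b,w\rangle=(\tau-\tau_0)s+\tau\big(\mathrm{KL}(w,z)-\mathrm{KL}(w,x)+1-s'\big).$$

Since $s'-1-\ln s'=\mathrm{KL}(\bar x,z)$, the change in $G$ equals

$$\langle b,w\rangle-2\tau\,\mathrm{KL}(w,z)+\tau\Gamma,\qquad\text{where }\ \Gamma=\mathrm{KL}(\bar x,z)+\mathrm{KL}(w,z)+\mathrm{KL}(w,x).$$

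The gain $\tau\Gamma$ will pay for the change of temperature. We have $\|\sqrt{\bar x}-\sqrt x\|_2^2\le3\Gamma$ and $|1-s|\le(1+\sqrt e)\|\sqrt x-\sqrt w\|_2\le3\sqrt\Gamma$. Also

$$C\delta_t=(1-s)+\big(\mathrm{Ent}(\bar x^t)-\mathrm{Ent}(x^t)\big)+\big(\mathrm{Ent}(x^t)-\mathrm{Ent}(\bar x^{t-1})\big).$$

By (6), $C|\delta_t|\le7L\sqrt\Gamma+2L^2|\delta_{t-1}|$. Squaring gives

$$4C\delta_t^2\le\Gamma+C\delta_{t-1}^2. \tag{7}$$

For $\tau$ between $\tau^t$ and $\tau^{t+1}$,

$$\partial_\tau G(Y^t,\Delta^t,\tau)=C\ln(\tau/\tau^{t+1})+\mathrm{Ent}(\bar x^t)-\mathrm{Ent}(\pi(Y^t,\tau)).$$

By (6), this is at most $C|\delta_t|$ in absolute value. So updating the temperature lowers $G$ by at most $2C\tau^t\delta_t^2$. By (7), the quantity $\Phi_t=G(Y^t,\Delta^t,\tau^{t+1})-C\tau^{t+1}\delta_t^2$ therefore satisfies

$$\Phi_t-\Phi_{t-1}\ge\langle b^t,w^t\rangle-2\tau^t\,\mathrm{KL}(w^t,z^t).$$

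Finally, $\Phi_0=-C\tau^1\ge-2C\tau_0$. With $\tau=\tau^{T+1}$ we have $\tau_0\Delta^T\le C\tau_0\ln(\tau/\tau_0)\le C\tau/e$, and hence

$$\Phi_T\le\min_iY_i^T+\tau_0\Delta^T+(L-C)\tau\le\min_iY^T_i-\tau .$$

Summing over the rounds proves the lemma. □

Suppose the errors of the replies add up to at most $\varepsilon R$ in each round, where $0<\varepsilon\le1/2$. Let $y$ be optimal for (4), with equality in the covering constraints. Sum Lemma 3.2 over the clients, use $\min_iY_{iv}\le\sum_iy_{iv}Y_{iv}$, and apply (5). For every $T$ we get

$$\mathbb E\Big[\sum_{t=1}^T\mathrm{cost}(w^t)+\sum_v\tau_v^{T+1}\Big]\le T(\mathsf{OPT}+\varepsilon R)+2CR. \tag{8}$$

Take the least positive integer $T$ with $\varepsilon T\ge C(2+\ln(nT))$, and form $\frac1{(1-\varepsilon)T}\sum_tw^t$. If this vector fails to cover $v$, then $\Delta_v^T>\varepsilon T$, so $\tau_v^{T+1}\ge TR$. Assign each such client to its cheapest singleton, at an extra cost of at most $\mathsf{LB}\le\tau_v^{T+1}/T$. The total cost is then at most the bracket in (8) divided by $(1-\varepsilon)T$. This proves the following.

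**Theorem 3.3** *Let $R\ge\mathsf{LB}$ and $0<\varepsilon\le1/2$, and suppose the replies have total error at most $\varepsilon R$ in each round. After $\tilde O(1/\varepsilon)$ rounds we obtain a feasible solution of (4) with expected cost at most $(\mathsf{OPT}+2\varepsilon R)/(1-\varepsilon)$. Apart from the replies, a round takes $O(\sum_i|S_i|)$ time.*

### 3.3 Computing replies.

Fix one function, and call it $h$ and its ground set $S$. Put $p=\ln a\le1$, and let $u^*$ minimize $\phi(u)=\hat h(u)+\frac12\|u-p\|_\tau^2$. Optimality says that $b^*=\tau(p-u^*)$ lies in $\mathbf B(h)$ and that $\psi:=\psi_{b^*}$ vanishes at $u^*$. Thus $u^*\le p$, and

$$\phi(u)-\phi(u^*)=\psi(u)+\tfrac12\|u-u^*\|_\tau^2. \tag{9}$$

By (2), $\psi$ also vanishes at $z^*=e^{u^*}$. So $(z^*,b^*)$ is a reply with error 0.

For a facility $i$ this reply is explicit. We have $u^*_v=\min\{p_v-c_{iv}/\tau_v,\ \theta\}$, where $\theta$ solves $\sum_v\tau_v(p_v-c_{iv}/\tau_v-\theta)_+=f_i$. Sorting finds it in $O(n\log n)$ time.

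Next suppose that we can project onto $\mathbf B(h)$. The projection is unweighted, so we locate $u^*$ by bisecting all its levels at once, as in parametric cut algorithms [5].

**Lemma 3.4** *Let $0<\delta<1$. Given $h(S)$, a reply with error $O(\delta\sum_v\tau_v)$ can be found deterministically with $O(\log(2/\delta))$ Euclidean projections onto $\mathbf B(h)$ and $O(|S|)$ work per projection.*

**Proof:** Repeatedly halve all intervals of a partition of $(\ln\delta,1]$, keeping track of the interval that contains each $u^*_v$. Values at most $\ln\delta$ are assigned to the lowest interval.

Let $k_v$ be the index, counted from below, of the current interval of $v$. Let $\theta_v$ be its midpoint and $c_v=\tau_v(p_v-\theta_v)$. Then $u_v^*>\theta_v$ if and only if $b_v^*<c_v$. Take $M>\|c\|_\infty+h(S)$, and let $b$ be the projection of $(c_v+Mk_v)_v$. We claim that $b_v<c_v$ if and only if $b^*_v<c_v$, so one projection performs one halving.

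Fix an index $k$. Let $X=\{v:k_v>k\}\cup\{v:k_v=k,\ b_v<c_v\}$, and define $X^*$ in the same way from $b^*$. The set $X$ is a level set of $(c_v+Mk_v-b_v)_v$, so it is $b$-tight. The set $X^*$ is a level set of $u^*$, so it is $b^*$-tight. Therefore $(b-b^*)(X)\ge0\ge(b-b^*)(X^*)$. But $b-b^*$ is negative on $X\setminus X^*$ and positive on $X^*\setminus X$. Hence $X=X^*$, which proves the claim.

Stop when the intervals have length at most $\delta$. Let $u_v$ be the smaller of $p_v$ and the right endpoint of its interval, and let $U$ be the set of elements outside the lowest interval. Reply with $b=\tau(p-u)\le b^*$, and with $w=e^u$ on $U$ and $w=0$ elsewhere.

As $U$ is a level set of $u^*$, we have $\hat h(w)\le e^\delta\hat h(z^*1_U)\le e^\delta\langle b^*,w\rangle$. On $U$ we have $b^*_v-b_v\le\delta\tau_v$, $w_v\le e$ and $b^*_vw_v\le e\tau_v$. So $\hat h(w)-\langle b,w\rangle\le O(\delta\sum_v\tau_v)$. The term $\mathrm{kl}(w_v,z_v)$ is zero on $U$ and at most $e\delta$ elsewhere. Finally, $\langle b,y\rangle\le\hat h(y)$ for $y\ge0$. □

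When only evaluations are available, we build the reply from a pair.

**Lemma 3.5** *An $\eta$-pair $(u,u')$ for $\phi$ gives, in $O(|S|)$ time, a reply with error $O(\eta)$.*

**Proof:** Reply with $w=\exp(\min\{u,p\})$ and $b=\tau(p-\min\{u',p+1\})$. By (9) and (3) with $y=u^*$, each of $\psi(u)$, $\|u-u^*\|_\tau^2$ and $\|u'-u^*\|^2_\tau$ has expectation $O(\eta)$. Neither truncation increases the distance to $u^*$. Since $\mathrm{kl}(e^s,e^t)\le\frac{e^2}2(s-t)^2$ for $s,t\le2$, the last term in (5) has expectation $O(\eta)$. The other terms add up to

$$\psi(w)+\langle b-b^*,z^*-w\rangle+\langle b-b^*,y-z^*\rangle+\langle b^*,y\rangle. \tag{10}$$

Let $w'=\exp(\min\{u,1\})\ge w$. Monotonicity and (2) give

$$\psi(w)\le\psi(w')+\langle b^*,w'-w\rangle\le e\psi(u)+e\sum_v\tau_v(p_v-u^*_v)(u_v-p_v)_+\le e\psi(u)+e\|u-u^*\|_\tau^2 .$$

The second term of (10) is at most $e\|u'-u^*\|_\tau\|u-u^*\|_\tau$.

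For the third term, put $b'=\tau(p-u')$ and $y'=u^*+(y-z^*)/e$. The map $t\mapsto t-e^{t-1}$ is nondecreasing for $t\le1$, so $\psi(u^*-z^*/e)=0$ and $\psi(y')\le\psi(y)/e$. Apply (3) at $y'$, use (9) and $\phi(u)\ge\phi(u^*)$, and expand the square. This gives $\mathbb E\langle b'-b^*,y'-u^*\rangle\le\psi(y')+\eta$, and so

$$\mathbb E\langle b'-b^*,y-z^*\rangle\le\psi(y)+e\eta .$$

Moreover, $\|b-b'\|_1\le\sum_v\tau_v(u'_v-u^*_v-1)_+\le\|u'-u^*\|_\tau^2$ and $\|y-z^*\|_\infty\le e$. Hence (10) has expectation at most $\psi(y)+\langle b^*,y\rangle+O(\eta)=\hat h(y)+O(\eta)$. □

### 3.4 Proximal steps from function values.

Until Theorem 3.10, assume the normalization

$$h(V)\le n,\qquad h(v\,|\,V\setminus\{v\})\ge\tfrac12\quad(v\in V). \tag{11}$$

In this section $i,j,v$ all denote elements of $V$.

#### 3.4.1 Logistic smoothing.

Let $F(t)=1/(1+e^{-t})$, so that $F'=F(1-F)$ and $(\ln F')'=1-2F$. Let $\xi$ have independent coordinates with distribution function $F$. The function $\tilde h(z)=\mathbb E\hat h(z+\xi)$ is smooth and convex, with gradient $g(z)=\mathbb E\beta(z+\xi)$. Since $\mathbb E\xi=0$ and $\mathbb E\max_v\xi_v\le1+\ln n$,

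$$\hat h\le\tilde h\le\hat h+n(1+\ln n). \tag{12}$$

Let $H(z)$ be the Hessian of $\tilde h$. For $x=z+\xi$ and $j\ne v$, put $X=\{i\neq j:x_i>x_v\}$ and $\mu_{vj}=h(v|X)-h(v|X\cup\{j\})\ge0$. This is the amount that $\beta_v$ loses when $j$ overtakes $v$, and it does not depend on $x_j$. Integrating over $\xi_j$ first and then differentiating gives

$$-H_{vj}(z)=k_{vj}(z):=\mathbb E\big[\mu_{vj}F'(x_v-z_j)\big]\ge0. \tag{13}$$

Adding a constant to all coordinates leaves $g$ unchanged. So $H(z)$ is the Laplacian with edge weights $k_{vj}(z)$.

Write (13) as an integral over $(x_i)_{i\ne j}$. Each coordinate of $z$ then occurs in exactly one factor $F'$, and $\ln F'$ is 1-Lipschitz. Therefore

$$H(z')\succeq e^{-\|z-z'\|_1}H(z). \tag{14}$$

Differentiating the density instead gives, for all $v$ and $j$,

$$H_{vj}(z)=\mathbb E\big[\beta_v(z+\xi)(2F(\xi_j)-1)\big],\qquad\text{so}\quad\operatorname{tr}H(z)\le n. \tag{15}$$

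We next define a distance between points. For $v\in V$, $\lambda>0$ and $\xi_{-v}=(\xi_j)_{j\ne v}$, let

$$P_z(v,\lambda,\xi_{-v})=\Pr\big[\beta_v(z+\xi)\ge\lambda\ \big|\ \xi_{-v}\big].$$

Write $\int$ for summation over $v$, integration over $\lambda$ and expectation over $\xi_{-v}$, so that $\int P_z=h(V)$. Put $\rho(z,z')^2=\int(\sqrt{P_z}-\sqrt{P_{z'}})^2$. Then $\rho$ satisfies the triangle inequality, and $\rho^2\le2n$.

**Lemma 3.6** *For all $z,z'$,*

$$\rho(z,z')^2\le4\big(\tilde h(z)-\tilde h(z')-\langle g(z'),z-z'\rangle\big).$$

*Both $\|g(z)-g(z')\|_1$ and $\sum_v\max_j|H_{vj}(z)-H_{vj}(z')|$ are at most $2\sqrt n\,\rho(z,z')$.*

**Proof:** Let $x=z+\xi$ and $b=\beta(z'+\xi)$. The expression in parentheses equals $\mathbb E\psi_b(x)$. For any set $X$,

$$h(X)-b(X)\ge\sum_{v\in X}\big(h(v|X\setminus\{v\})-b_v\big)_+,\qquad h(X)-b(X)\ge\sum_{v\notin X}\big(b_v-h(v|X)\big)_+ . \tag{16}$$

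To see this, let $U$ index the positive terms. In the first case use $b(X\setminus U)\le h(X\setminus U)\le h(X)-\sum_{v\in U}h(v|X\setminus\{v\})$. In the second use $b(X\cup U)\le h(X\cup U)\le h(X)+\sum_{v\in U}h(v|X)$.

Fix $(v,\lambda,\xi_{-v})$. Up to a null set, $\beta_v(x)\ge\lambda$ holds exactly when $\xi_v$ exceeds a threshold $t$. Likewise $b_v\ge\lambda$ holds exactly when $\xi_v$ exceeds some $t'$. If one threshold is infinite, the two are equal.

Add the two inequalities (16) for the level sets $X_\theta$ of $x$, and write each positive part as an integral over $\lambda$. For almost all $\theta$, we have $h(v|X_\theta\setminus\{v\})\ge\lambda$ exactly when $\theta-z_v>t$. Integrating over $\theta$ and using (1) gives

$$2\,\mathbb E\psi_b(x)\ge\int\mathbb E_{\xi_v}\big[\,|\xi_v-t|\cdot1\{\xi_v\text{ lies between }t\text{ and }t'\}\big].$$

The interval between $t$ and $t'$ has probability $|P_z-P_{z'}|$. On it, the density $F'\le1-F$ is at most $\max\{P_z,P_{z'}\}$. So the integrand is at least

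$$\frac{(P_z-P_{z'})^2}{2\max\{P_z,P_{z'}\}}\ge\tfrac12\big(\sqrt{P_z}-\sqrt{P_{z'}}\big)^2 .$$

This proves the first claim.

The two threshold events are nested, so $\mathbb E\|\beta(z+\xi)-\beta(z'+\xi)\|_1=\int|P_z-P_{z'}|$. By the Cauchy–Schwarz inequality this is at most $2\sqrt n\,\rho(z,z')$. The remaining claims follow from the formula for $g$ and from (15). □

**Lemma 3.7** *With $\tilde O(1)$ evaluations and $\tilde O(n)$ further time, we can sample a vector with mean $g(z)-g(z')$ and expected squared Euclidean norm at most $4n\rho(z,z')^2$.*

**Proof:** Draw $\xi$. Then draw $(v,\lambda)$ uniformly from $\{0<\lambda\le\beta_v(z+\xi)\}$, by binary search on the values of the prefixes of the sorted order. The triple $(v,\lambda,\xi_{-v})$ has density $P_z/h(V)$.

The marginal value of $v$ is nonincreasing along a chain. So two more binary searches find the thresholds $t,t'$, and hence $P_z$ and $P_{z'}$. Form $h(V)(1-P_{z'}/P_z)_+1_v$, and subtract an independent vector formed with $z$ and $z'$ exchanged. The mean is $g(z)-g(z')$. The second moment is at most

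$$h(V)\int\frac{(P_z-P_{z'})^2}{\max\{P_z,P_{z'}\}}\le4n\rho(z,z')^2 .\qquad\square$$

#### 3.4.2 Estimating a gradient by transport.

Fix an integer $\kappa\ge64$, weights $d_v\ge1/\kappa$ and a centre $p$. Put $\phi=\tilde h+\frac12\|\cdot-p\|_d^2$ and $\ell=2\ln(12n\kappa)$. We estimate $g(\bar z)$ at a given *anchor* $\bar z$ by means of random walkers.

Given $\xi$, a walker first draws its own trajectory. For each $j$ it takes a Poisson process of rate 1 on $[0,\ell]$ and marks each point $s$ with an independent $\xi_{j,s}\sim F$. Let $M_j(t)=\max_{s\le t}(s+\xi_{j,s})$, with $\max\varnothing=-\infty$, and put

$$x(t)=\bar z+\max\{\xi,M(t)\}.$$

Since $(\ln F)'=1-F$, we have $\Pr[M_j(t)\le y]=F(y-t)/F(y)$. So when $\xi$ is random too, $x(t)-t1_V$ has the same law as $x(0)$.

A walker started at $i$ has state $(i,\lambda)$, with $\lambda$ uniform in $(0,\beta_i(x(0))]$. When coordinate $j$ of $x(t)$ jumps, $\beta_j$ does not fall and no other entry of $\beta$ rises. If the walker is at $(v,\lambda)$ and $\beta_v$ falls below $\lambda$, it *hops* to $j$. It then draws its new $\lambda$ uniformly between the old and new values of $\beta_j$.

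At time $\ell$ the walker draws a fresh copy $\xi'$ of $\xi$ and forms $x'=\bar z+\max\{\xi',M(\ell)\}$. If $x'=x(\ell)$, it ends where it is. Otherwise it is *reset*, and ends at $v$ with probability $\beta_v(x')/h(V)$. A reset requires $M_j(\ell)\le\ell/2$ or $\max\{\xi_j,\xi_j'\}>\ell/2$ for some $j$. So its probability, averaged over $\xi$, is at most $3ne^{-\ell/2}=1/(4\kappa)$.

Let $\nu_i(v)$ be the probability, given $\xi$, that a walker started at $i$ ends at $v$. Give the start $i$ mass $\beta_i(x(0))$. For a fixed trajectory, the mass is at all times Lebesgue measure on $\{(v,\lambda):0<\lambda\le\beta_v(x(t))\}$, because $j$ gains exactly what the others lose. This has two consequences.

First, $x'-\ell1_V$ is independent of $\xi$ and has the law of $x(0)$. Hence

$$\sum_i\beta_i(\bar z+\xi)\,\nu_i(v)=g_v(\bar z)\qquad\text{for every }\xi. \tag{17}$$

Second, average over $\xi$ as well. Given the other coordinates, $j$ overtakes $v$ at time $t$ at rate $F(y)(1-F(y))=F'(y)$, where $y=x_v(t)-t-\bar z_j$. By (13),

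$$\text{the expected mass hopping from $v$ to $j$ during $[0,\ell]$ is }\ \ell\,k_{vj}(\bar z). \tag{18}$$

A *batch* draws $\xi$ and computes $\beta=\beta(\bar z+\xi)$. From each $i$ it starts $\lceil\beta_i\rceil$ independent walkers of weight $\beta_i/\lceil\beta_i\rceil$, which lies in $[\frac12,1]$ by (11). It returns the vector of total weights ending at each element.

Let $q$ be the average of $\kappa^2$ independent batches, and let $\zeta=q-g(\bar z)$. Let $z_\zeta$ minimize $\phi_\zeta=\phi+\langle\zeta,\cdot\rangle$, and put $r^2=\mathbb E\rho(\bar z,z_\zeta)^2$.

**Lemma 3.8** *Computing $q$ takes $\tilde O(n\kappa^2)$ evaluations and $\tilde O(n^2\kappa^2)$ further time in expectation. We have $\mathbb E\zeta=0$, $\mathbb E\|\zeta\|_{1/d}^2\le n/\kappa$, and*

$$\mathcal A:=-\mathbb E\langle\zeta,z_\zeta\rangle\le O(\ell)\Big(\frac n{\kappa^2}+\frac{\sqrt n\,r}\kappa\Big).$$

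**Proof:** A batch has at most $2n$ walkers. By (18) and (15), they make at most $2\ell n$ hops in expectation. Between Poisson points of $v$, the value $\beta_v(x(t))$ is nonincreasing. So a walker at $v$ finds its next hop by testing the ends of these intervals and then doing one binary search.

Let $N$ be the largest number of Poisson points on one coordinate. Each stay at an element costs $O(N+\log 2n)$ evaluations, each prepared in $O(n(N+1))$ time. There are at most $nN$ hops, and $\Pr[N\ge k]\le n2^{-k}$ for $k\ge6\ell$. So trajectories with $N\ge6\ell$ contribute $O(1)$ to the expected cost of a walker. This gives the cost bounds.

Condition on the vectors $\xi$ of all batches. Then $q$ is a sum of independent vectors $\omega1_U$, one per walker, where $U$ is the walker's end, $\omega\le\kappa^{-2}$ and $\sum\omega\le n$. By (17) its mean is $g(\bar z)$. Hence $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|_{1/d}^2\le\kappa\sum\omega^2\le n/\kappa$.

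It remains to bound $\mathcal A$. The Jacobian of $\zeta\mapsto z_\zeta$ is $-Q(z_\zeta)$, where $Q(z)=(H(z)+\operatorname{diag}d)^{-1}$. As the inverse of a nonsingular M-matrix, $Q(z)$ has nonnegative entries. It is symmetric and satisfies $Q(z)d=1_V$, so its row and column sums are at most $\kappa$. In particular, $\zeta\mapsto z_\zeta$ is $\kappa$-Lipschitz in $\|\cdot\|_1$.

Write $Q=Q(z_\zeta)$ and $\mathcal R(v,j)=Q_{vv}+Q_{jj}-2Q_{vj}\le2\kappa$. This is the effective resistance in the network with conductances $k_{vj}(z_\zeta)$ and a ground vertex joined to each $v$ with conductance $d_v$. It therefore satisfies the triangle inequality [15].

*Step 1: resampling one walker.* Consider a term $\omega1_U$ of $q$. Let $U',U''$ be two further independent copies of $U$, and let $z',z''$ be the minimizers when $U$ is replaced by $U'$ and by $U''$. The contribution of this walker to $\mathcal A$ is

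$$-\tfrac\omega2\,\mathbb E\langle1_{U'}-1_{U''},\,z'-z''\rangle .$$

Along the segment between the two replacements, the linear term stays within $\ell_1$-distance $2\kappa^{-2}$ of $\zeta$. So the minimizer $z$ stays within $\ell_1$-distance $2/\kappa\le1$ of $z_\zeta$, and (14) gives $Q(z)\preceq eQ$. Integrating the Jacobian bounds the contribution by $\frac e2\omega^2\,\mathbb E\mathcal R(U',U'')$.

For one batch put $\Pi_{vj}=\sum_i\beta_i\nu_i(v)\nu_i(j)$, and let $\bar\Pi$ be the average over the batches. Given the vectors $\xi$, the copies $U',U''$ are independent of $\zeta$. Summing over the walkers and removing the conditioning gives

$$\mathcal A\le\frac e{2\kappa^2}\,\mathbb E\sum_{v,j}\bar\Pi_{vj}\mathcal R(v,j). \tag{19}$$

*Step 2: passing to the mean.* Let $\Pi^0=\mathbb E\Pi$. By (17), $\Pi$ is a nonnegative symmetric matrix whose row $v$ always sums to $g_v(\bar z)$. So row $v$ of $\bar\Pi-\Pi^0$ sums to zero and has expected Euclidean norm at most $g_v(\bar z)/\kappa$. Each row of $Q$ has Euclidean norm at most $\kappa$. Hence

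$$\mathbb E\sum_{v,j}(\bar\Pi-\Pi^0)_{vj}\mathcal R(v,j)=-2\,\mathbb E\sum_{v,j}(\bar\Pi-\Pi^0)_{vj}Q_{vj}\le2n .$$

*Step 3: following the hops.* Fix the value of $\zeta$, and evaluate the deterministic matrix $\Pi^0$ on a fresh batch. Two walkers with the same start are joined by their hops and possible resets. The triangle inequality and (18) give

$$\sum_{v,j}\Pi^0_{vj}\mathcal R(v,j)\le2\ell\sum_{v\ne j}k_{vj}(\bar z)\mathcal R(v,j)+2n\cdot\frac{2\kappa}{4\kappa}=4\ell\operatorname{tr}(H(\bar z)Q)+n .$$

*Step 4: changing the Hessian.* We have $\operatorname{tr}(H(z_\zeta)Q)\le n$. The row sums of $Q$ and Lemma 3.6 then give

$$\operatorname{tr}(H(\bar z)Q)\le n+\kappa\sum_v\max_j|H_{vj}(\bar z)-H_{vj}(z_\zeta)|\le n+2\kappa\sqrt n\,\rho(\bar z,z_\zeta).$$

Substituting Steps 2–4 into (19) yields $\mathcal A\le\frac e{2\kappa^2}\big(3n+4\ell n+8\ell\kappa\sqrt n\,r\big)$. □

#### 3.4.3 Descent and acceleration.

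For the error in the next lemma, the usual stochastic gradient bound is $\tilde O(n\kappa^3)$ evaluations.

**Lemma 3.9** *Assume (11) and $d_v\ge1/\kappa$, with $\kappa\ge64$ an integer. An $O(\ell^2n/\kappa^2)$-pair for $\phi$ can be computed with $\tilde O(n\kappa^2)$ evaluations and $\tilde O(n^2\kappa^2)$ further time in expectation.*

**Proof:** We describe one phase. It starts from an anchor $\bar z$ with $\eta_0=\phi(\bar z)-\min\phi$, and computes $q$. Condition on $q$, and write $\mathrm{gap}(z)=\phi_\zeta(z)-\phi_\zeta(z_\zeta)$ and $\rho_0=\rho(\bar z,z_\zeta)$. By Lemma 3.6,

$$\mathrm{gap}(z)\ge\tfrac14\rho(z,z_\zeta)^2+\tfrac12\|z-z_\zeta\|_d^2. \tag{20}$$

Let $G(z)$ be $q+d(z-p)$ plus the sample of Lemma 3.7 for $g(z)-g(\bar z)$. Its mean is $\nabla\phi_\zeta(z)=g(z)-g(z_\zeta)+d(z-z_\zeta)$. Lemmas 3.6 and 3.7 and (20) give

$$\mathbb E\|G(z)\|^2_{1/d}\le8n\kappa\rho(z,z_\zeta)^2+2\|z-z_\zeta\|_d^2+4n\kappa\rho(z,\bar z)^2\le64n\kappa\,\mathrm{gap}(z)+8n\kappa\rho_0^2 .$$

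Regard $\phi_\zeta$ as the proximal problem for $\tilde h+\langle\zeta,\cdot\rangle$. Take the starting pair $(u_0,u_0')=(p,\,p-G(p)/d)$. Since $\|G(p)\|_1\le3n$, its error is at most $5\kappa n^2$. With $\alpha=1/(n\kappa^2)$, iterate

$$u'_{k+1}=u'_k-\alpha\,G(u_k')/d,\qquad u_{k+1}=\begin{cases}u_k'&\text{with probability }\alpha,\\ u_k&\text{otherwise.}\end{cases}$$

Let $\mathcal E_k(y)=\mathbb E[\phi_\zeta(u_k)+\frac12\|y-u_k'\|_d^2]-\phi_\zeta(y)$. Expanding the square and using strong convexity gives

$$\mathcal E_{k+1}(y)\le(1-\alpha)\mathcal E_k(y)+\frac\alpha\kappa\big(32\,\mathbb E\,\mathrm{gap}(u_k')+4\rho_0^2\big).$$

Stop after $N$ steps, and let $\eta_\zeta=\sup_y\mathcal E_N(y)$. This is finite by the recursion, as the iterates are bounded. By the choice of $u_N$,

$$\sum_{k<N}\alpha(1-\alpha)^{N-1-k}\,\mathbb E\,\mathrm{gap}(u'_k)\le\mathbb E\,\mathrm{gap}(u_N)\le\eta_\zeta .$$

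So $\eta_\zeta\le5\kappa n^2(1-\alpha)^N+(32\eta_\zeta+4\rho_0^2)/\kappa$. For a suitable $N=O(\ell n\kappa^2)$ this gives $\eta_\zeta\le n/\kappa^3+8\rho_0^2/\kappa$.

Now average over $q$. Since $\mathbb E\zeta=0$, the error of $(u_N,u_N')$ as a pair for $\phi$ is at most

$$\mathbb E\eta_\zeta+\mathcal A+\mathbb E\langle\zeta,z_\zeta-u_N\rangle\le\mathbb E\eta_\zeta+\mathcal A+\sqrt{(n/\kappa)\cdot2\,\mathbb E\eta_\zeta}.$$

Here we used the Cauchy–Schwarz inequality, Lemma 3.8 and (20). As $r^2\le2n$, there is an absolute constant $c$ such that both this error and $\mathcal A$ are at most

$$\eta_1:=c\,\ell\Big(\frac n{\kappa^2}+\frac{\sqrt n\,r}\kappa\Big)\le\frac{r^2}{24}+O\Big(\frac{\ell^2n}{\kappa^2}\Big).$$

Let $z^*$ minimize $\phi$. From $\phi_\zeta(z_\zeta)\le\phi_\zeta(z^*)$ we get $\mathbb E\phi(z_\zeta)-\phi(z^*)\le\mathcal A$. Lemma 3.6 and the triangle inequality through $z^*$ give $r^2\le8(\eta_0+\eta_1)$. Consequently

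$$\eta_1\le\eta_0/2+O(\ell^2n/\kappa^2).$$

Use $u_N$ as the next anchor. Its expected suboptimality is at most $\eta_1$. The first anchor is $p$, for which $\eta_0\le\frac12\|g(p)\|_{1/d}^2\le\kappa n^2$. So $O(\ell)$ phases suffice. □

**Theorem 3.10** *Let $h$ be monotone and submodular on $n$ elements, with $h(\varnothing)=0$ and $h(V)\le W$, where $W>0$. Let $d_v\ge d_0>0$ and $\eta>0$, and put $\chi=1+W^2/(nd_0\eta)$. An $\eta$-pair for $\hat h$, with weights $d$ and any centre, can be computed with $\tilde O(n\chi^{4/5})$ evaluations and $\tilde O(n^2\chi^{4/5})$ further time in expectation.*

**Proof:** First assume (11) and $d_v\ge\kappa^{-5}$. The starting pair for $\tilde h$ given by $b=\beta(p+\xi)$ has error at most $\kappa^5n^2$. Apply Lemma 2.1 with $\theta=\kappa^{-2}$. The subproblems have weights at least $1/\kappa$, so Lemma 3.9 solves them with error $O(\theta\ell^2n)$. After $O(\ell\kappa^2)$ applications we have an $O(\ell^2n)$-pair for $\tilde h$, and by (12) also for $\hat h$. This takes $\tilde O(n\kappa^4)$ evaluations and $\tilde O(n^2\kappa^4)$ further time.

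In general, $h'(X)=\frac n{2W}h(X)+\frac12|X|$ satisfies (11). Substitute $u=\sigma z$. Up to an additive constant, $\phi$ becomes $2W\sigma/n$ times a proximal problem for $\hat h'$, with weights $n\sigma d/(2W)$ and a shifted centre.

Take $\sigma=\eta/(cW\ln^2(2n\chi))$ for a constant $c$. Let $\kappa\ge64$ be the least integer with $\kappa^5\ge2c\chi\ln^2(2n\chi)$. The new weights are at least $\kappa^{-5}$. The resulting error is $O(W\sigma\ell^2)$, where $\ell=O(\ln c+\ln(2n\chi))$. This is at most $\eta$ once $c$ is large enough. □

### 3.5 The approximation schemes.

**Theorem 3.11** *Consider FLwP with nonnegative costs and a monotone submodular penalty $h$ with $h(\varnothing)=0$. Let $0<\varepsilon<1$.*

*(a) A randomized algorithm returns a feasible solution of (4) whose cost is at most $(1+\varepsilon)\mathsf{OPT}$ with probability at least $1/2$. In expectation it evaluates $h$ at $\tilde O(n/\varepsilon^{9/5})$ sets and runs in time*

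$$\tilde O\big(mn/\varepsilon+n(n+\gamma)/\varepsilon^{9/5}\big).$$

*(b) If Euclidean projection onto $\mathbf B(h)$ takes time $\mathsf{QMB}$, a solution of cost at most $(1+\varepsilon)\mathsf{OPT}$ can be found deterministically in time $\tilde O((mn+\mathsf{QMB})/\varepsilon+n\gamma)$.*

**Proof:** Put $\varepsilon'=\varepsilon/36$. In both parts the facilities reply exactly, in $\tilde O(mn)$ time per round.

(a) For each $R=2^k\mathsf{LB}$ with $1\le k\le\lceil\log_2n\rceil+1$, truncate $h$ at $R$ and apply Theorem 3.3 with accuracy $\varepsilon'$. All temperatures are at least $R/(2n)$. So Theorem 3.10, with $W=R$ and $\chi=O(1/\varepsilon)$, together with Lemma 3.5 gives a reply of error $\varepsilon'R$ using $\tilde O(n/\varepsilon^{4/5})$ evaluations. There are $\tilde O(1/\varepsilon)$ rounds in all. Apply Lemma 3.1 to each output whose truncated cost is below $R$, and return the solution of least original cost.

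One value of $R$ lies in $[2\mathsf{OPT},4\mathsf{OPT}]$. For that value the truncated optimum equals $\mathsf{OPT}$, by Lemma 3.1. The expected truncated cost is at most $(1+18\varepsilon')\mathsf{OPT}$. Apply Markov's inequality to the excess over $\mathsf{OPT}$. With probability at least $1/2$ the truncated cost is at most $(1+\varepsilon)\mathsf{OPT}<R$, and Lemma 3.1 preserves this bound.

(b) Take $R=\mathsf{LB}$ and do not truncate. In each round use Lemma 3.4, choosing $\delta$ so that the error is at most $\varepsilon'R$. Inequality (8), applied to the preceding rounds, bounds $\sum_v\tau_v/R$ by $\tilde O(n/\varepsilon)$. So each round needs $\tilde O(1)$ projections, and Theorem 3.3 completes the proof. □

Running (a) $k$ times and keeping the best solution reduces the failure probability to $2^{-k}$. For the concave cardinality and hierarchical penalties discussed in [6], $\mathsf{QMB}=O(n\log n)$, so (b) takes $\tilde O(mn/\varepsilon+n\gamma)$ time. We do not know whether the exponent $9/5$ in (a) is optimal.

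### 3.6 Submodular function minimization.

Every submodular function that vanishes on $\varnothing$ has the form $h(X)-c(X)$, with $h$ monotone and $c\in\mathbb R^V$ [6]. To minimize it within an additive error of order $\epsilon$, one proximal step is enough.

Use constant weights $d_0=\epsilon/n$, centre $c/d_0$ and error $\epsilon$ in Theorem 3.10, obtaining $(u,u')$. Let $w$ be $u$ clipped to $[0,1]^V$. With $b^*=c-d_0u^*$ and $\psi=\psi_{b^*}$, every $y\in[0,1]^V$ satisfies

$$\big(\hat h(w)-\langle c,w\rangle\big)-\big(\hat h(y)-\langle c,y\rangle\big)\le\psi(w)+d_0\langle u^*,y-w\rangle\le\psi(u)+\tfrac{d_0}2\|u-u^*\|_2^2+\tfrac34d_0n .$$

The last step uses (2), $\langle u,y-w\rangle\le n/4$ and $\|y-w\|_2^2\le n$. By the identity (9) for this problem, the right side has expectation at most $2\epsilon$.

The first parenthesis is the average of $h-c$ over the level sets of $w$ with thresholds in $[0,1]$. Taking the best level set and rescaling $\epsilon$ proves the following.

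**Corollary 3.12** *Let $h$ be monotone and submodular with $h(\varnothing)=0$, let $c\in\mathbb R^V$, and let $\epsilon>0$. Then $h(X)-c(X)$ can be minimized to expected additive error $\epsilon$ with $\tilde O\big(n(1+h(V)/\epsilon)^{8/5}\big)$ expected evaluations.*

The corresponding bound in [6] is $O(n^2h(V)^2/\epsilon^2)$. The bound in [2] is $\tilde O(nM^2/\epsilon^2)$, where $M=\max_X|h(X)-c(X)|$. Ours improves on it when $h(V)=O(M)$, but not in general, since $h(V)$ can be much larger than $M$.

## 4 Set covering with submodular costs

Let $S_1,\dots,S_m$ cover $V$, and put $K=\sum_i|S_i|$. Each $S_i$ carries a monotone submodular cost $h_i$ with $h_i(\varnothing)=0$. The task is to partition $V$ into sets $T_i\subseteq S_i$ of least total cost, and its relaxation is (4). Theorem 4.2 of [6] solves it with $\tilde O(mnK/\varepsilon^2)$ evaluations, or with $\tilde O(\sqrt{mn}/\varepsilon)$ projections per function.

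The proof of Theorem 3.11 applies if each reply is given error $\varepsilon'R/m$. In (b) this changes only logarithmic factors. In (a) we truncate every $h_i$ and use Theorem 3.10 on $S_i$ with $\chi=O(mn/\varepsilon)$. Summing over $i$ gives the following.

**Theorem 4.1** *Let $0<\varepsilon<1$. With probability at least $1/2$, a $(1+\varepsilon)$-approximate solution of this relaxation can be found using $\tilde O(K(mn)^{4/5}/\varepsilon^{9/5})$ expected evaluations and $\tilde O(nK(mn)^{4/5}/\varepsilon^{9/5})$ further expected time. If each evaluation takes time at most $\gamma$ and Euclidean projection onto $\mathbf B(h_i)$ takes time $\mathsf{QMB}_i$, such a solution can be found deterministically in time $\tilde O\big((K+\sum_i\mathsf{QMB}_i)/\varepsilon+K\gamma\big)$.*
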